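# Hardness of Reconstructing Depth-4 Multilinear Circuits with Constant Top Fan-in

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Lokam (STOC 2012) reconstruct multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits in polynomial time. They recover the hidden circuit when it is nondegenerate, and a polynomially larger circuit otherwise. We show that an extension to top fan-in $k$ must lose a polynomial whose degree grows with $k$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Fix $\varepsilon>0$ and $c\ge1$, and let $k$ be a sufficiently large *constant*. Over any field with at least $k$ elements, it is NP-hard to distinguish polynomials having a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size $s$ from those having no multilinear $\Sigma\Pi\Sigma\Pi(k^c)$ circuit of size $s^{k^{1-\varepsilon}}$. Over every field the same holds with exponent $\Omega(\log k)$. The polynomial may be given as a list of monomials.

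We also prove two limitations at top fan-in 2, over every field. Minimizing the circuit size exactly is NP-hard, and the exponent 4 in the nondegeneracy condition of Gupta et al. cannot be lowered.

## 1 Introduction

In the reconstruction problem for a class of arithmetic circuits, we can evaluate a polynomial $f$ that has a small circuit in the class, and we must find such a circuit. An algorithm is judged both by its running time and by how much larger its output is than the hidden circuit.

When the top fan-in is unbounded, finding optimal circuits is known to be hard. Håstad [Hås90] showed this for set-multilinear depth-3 circuits. Baraskar et al. [BDSS24] proved a polynomial inapproximability factor for the sparsity of a polynomial under a change of basis. Bounding the top fan-in has been the standard way around such results. Multilinear depth-3 circuits of constant top fan-in $k$ can be learnt properly in polynomial time [BSV21]. Over suitable fields this is even possible in time $F(k)\cdot\mathrm{poly}(n)$ for some function $F$ [PSV24].

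At depth 4, Gupta, Kayal and Lokam [GKL12] gave a polynomial time algorithm for multilinear circuits of top fan-in 2, and asked for an extension to every constant $k$. Bhargava, Saraf and Volkovich [BSV20] gave an extension with running time quasi-polynomial in $n$, $s$ and $|\mathbb F|$, and with output of quasi-polynomial size. One might hope that, as at depth 3, a better algorithm would return a nearly optimal circuit, or would run in time $F(k)\cdot\mathrm{poly}(n,s)$.

In this work we rule out both hopes, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$. We know of no published NP-hardness result for this model at constant top fan-in. The hardness comes from a feature that is absent at depth 3: different bottom monomials may share a variable, and then they cannot be placed in different factors of a product.

### 1.1 Depth-4 multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuits

A multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit $C$ is an expression

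$$f=\sum_{g=1}^{k}T_g=\sum_{g=1}^{k}\prod_{j=1}^{d_g}P_{gj},\tag{1}$$

where the *factors* $P_{g1},\dots,P_{gd_g}$ of each *gate* $T_g$ are multilinear polynomials on pairwise disjoint sets of variables. Fewer than $k$ gates are allowed. We write $\|P\|$ for the number of monomials of $P$, and the *size* of $C$ is $\sum\|P_{gj}\|$.

Following [GKL12], $C$ is *simple* if its gates have no common factor. For a simple circuit, $\|C\|=\max_g\|T_g\|$ and the *min-degree* is $\min_g d_g$. For $k=2$, the main theorem of [GKL12] recovers a circuit of size $s$ exactly if it is *nondegenerate*, that is, if $\|C\|>4s^4$ and the min-degree is at least 3.

Let $\mathrm{Gap}_{\mathbb F}(k,K,t)$ be the following promise problem. The input is an integer $s$ and a multilinear polynomial $f$ in at most $s$ variables. The polynomial is given as a list of monomials with integer coefficients, read in $\mathbb F$.

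- **Yes:** $f$ has a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size at most $s$.
- **No:** every multilinear $\Sigma\Pi\Sigma\Pi(K)$ circuit for $f$ has size greater than $s^t$.

**Theorem 1.** *Let $c\ge1$ be an integer and let $0<\varepsilon<1$. There is a $\gamma=\gamma(c)>0$ such that the following hold for every sufficiently large constant $k$.*

*(a) If $|\mathbb F|\ge k$, then $\mathrm{Gap}_{\mathbb F}(k,k^c,k^{1-\varepsilon})$ is NP-hard.*

*(b) For every field $\mathbb F$, $\mathrm{Gap}_{\mathbb F}(k,k^c,\gamma\log k)$ is NP-hard.*

**Corollary 1.** *Let $\mathbb F$ be $\mathbb Q$ or a fixed finite field, fix $c$ and $\varepsilon$ as above, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Consider randomized algorithms that have blackbox access to an $n$-variate multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size at most $s$, and output an equivalent multilinear $\Sigma\Pi\Sigma\Pi(k^c)$ circuit.*

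*(a) If $k$ is a sufficiently large constant and $|\mathbb F|\ge k$, no such algorithm runs in polynomial time and guarantees output size $(ns)^{k^{1-\varepsilon}}$.*

*(b) No such algorithm works for all $k$ in time $F(k)\cdot\mathrm{poly}(n,s)$, for any function $F$.*

Theorem 1 is proved in Section 4. Section 3 first treats top fan-in 2. There we show that optimal reconstruction is NP-hard without the nondegeneracy assumption (Theorem 2), and that the threshold $4s^4$ is tight up to a constant factor (Theorem 3).

### 1.2 Basic idea and approach

We reduce from approximate graph coloring. As in the usual reduction from independent set to set packing, we represent the vertices of a *conflict graph* by monomials that share a variable exactly when they conflict. The difficulty is that only constantly many gates are available. The polynomial $f$ must be a sum of $k$ products that depend on a coloring, and yet we must write $f$ down without knowing the coloring. We proceed as follows.

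1. **Start from a matrix of low rank that is hard to cover.** The matrix $1-|\alpha\cap\beta|$, indexed by $\alpha,\beta\subseteq[b]$, has rank at most $b+1$. Covering its disjoint pairs by zero-free rectangles takes $1.5^b$ rectangles [KW15]. The use of this matrix to separate rank from covering number goes back to de Wolf [dW03]. We take the tensor product of $h$ copies.

2. **Let the graph decide which zeros are conflicts.** Given a coloring, one can tell which single copy is relevant to a given row and column, so only one covering cost is paid. If the graph has large chromatic number, all $h$ covering costs must be paid.

3. **Spread the matrix over $d$ blocks.** A gate can avoid a conflict by multiplying out two of its factors. We therefore place $m$ instances of the matrix in all possible ways among $d$ blocks. By interpolation, the small circuit pays only a factor $2^m(d+1)$ in top fan-in for this. Multiplying out $t\ll d$ blocks then rarely helps.

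4. **Control cancellations.** An arbitrary circuit may split our monomials across factors and cancel the unwanted terms. We replace each monomial by a sum of many copies, and use partition rank to find a gate that splits none of the relevant copies. This turns a circuit into a rectangle cover.

## 2 Preliminaries

**Notation:** $[n]=\{1,\dots,n\}$, and logarithms are to base 2. We write $\mathsf{var}(P)$ for the set of variables of $P$, and $P^{[e]}$ for its homogeneous part of degree $e$. The indicator of a statement $S$ is $\mathbf 1[S]$.

**Hard problems:** The first lemma below is a weak form of [WŽ20, Theorem 2.6], which has $\binom q{\lfloor q/2\rfloor}-1$ in place of $2^{q/2}$.

**Lemma 1** ([WŽ20]). *For every $q\ge4$, it is NP-hard to distinguish graphs with $\chi(G)\le q$ from graphs with $\chi(G)>2^{q/2}$.*

**Lemma 2** ([GV18]). *For a 0/1 matrix $M$, let $R(M)$ be the least Hamming distance from $M$ to a matrix $ab^{T}$, where $a,b$ are 0/1 vectors. Computing $R(M)$ is NP-hard.*

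Allowing $a,b$ to have entries in a field does not change $R(M)$, since replacing their nonzero entries by 1 creates no new disagreement.

**Unique disjointness:** There are $3^b$ ordered pairs of disjoint subsets of $[b]$.

**Lemma 3** ([KW15, proof of Theorem 1]). *Let $\mathcal A,\mathcal B$ be families of subsets of $[b]$ such that $|\alpha\cap\beta|\ne1$ for all $\alpha\in\mathcal A$ and $\beta\in\mathcal B$. Then $\mathcal A\times\mathcal B$ contains at most $2^b$ disjoint pairs.*

**Partition rank:** Let $\ell\ge2$. Call a function $I^\ell\to\mathbb F$ *split* if it is a product of two functions that depend on complementary nonempty sets of coordinates.

**Lemma 4** ([Nas20, Lemma 11]). *The function $\mathbf 1[r_1=\dots=r_\ell]$ on $I^\ell$ is not a sum of fewer than $|I|$ split functions.*

**Random restrictions:** Suppose some variables of $f$ are designated as $z$-variables. Let $f^{(N)}$ be obtained by replacing each $z$-variable with a sum of $N$ new variables. The *random restriction* keeps one uniformly random variable from each sum, independently, and sets the others to zero. It turns a multilinear circuit for $f^{(N)}$ into one for $f$. A monomial containing $e$ new variables survives with probability at most $N^{-e}$. A union bound gives the following standard fact (cf. [KLSS14]).

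**Lemma 5.** *If $f^{(N)}$ has a multilinear $\Sigma\Pi\Sigma\Pi(K)$ circuit of size less than $N^{t+1}$, then $f$ has one in which every factor has degree at most $t$ in the $z$-variables.*

## 3 Limits of Reconstructing Multilinear $\Sigma\Pi\Sigma\Pi(2)$ Circuits

**Theorem 2.** *Over every field, it is NP-hard to compute the minimum size of a multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit for a given bilinear form with 0/1 coefficients.*

**Theorem 3.** *Over every field and for every $s=2r^2$, $r\ge1$, some polynomial has three simple multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits with the following properties. No two of the six gates are proportional, and each gate has four irreducible factors with exactly $s$ monomials each. In particular, each circuit $C$ has size $8s$, min-degree $4$ and $\|C\|=s^4$.*

A blackbox cannot distinguish these three circuits. Hence exact recovery is impossible if $4s^4$ is replaced by $o(s^4)$ in the nondegeneracy condition.

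### 3.1 Circuits for a bilinear form of high rank

**Lemma 6.** *Let $f=\bar x^TM\bar y$ with $\mathrm{rank}(M)\ge4$. Let $f=T_1+T_2$ be a multilinear circuit whose factors have degree at most 2. Then $f=H+\ell\ell'$, where $H$ is a linear combination of the factors and $\ell,\ell'$ have degree at most 1.*

*Proof.* We first observe:

$(*)$ On every affine subspace of codimension at most 2, $f$ restricts to a quadratic with irreducible leading form.

Otherwise $f$ would be a sum of three products of linear forms. The bilinear form $f(u+v)-f(u)-f(v)$ would then have rank at most 6, but its rank is $2\,\mathrm{rank}(M)\ge 8$.

Suppose a factor $\ell$, say of $T_1$, has degree 1. Modulo $\ell$, the polynomial $T_2\equiv f$ is irreducible. So $f\equiv\alpha Q$ for a scalar $\alpha$ and a factor $Q$ of $T_2$, and $f=\alpha Q+\ell\ell'$.

Now suppose all nonconstant factors are quadratic. If both gates have degree at most 2, take $H=f$. Otherwise the leading forms of $T_1$ and $T_2$ cancel.

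We claim that some quadratic factor has an irreducible leading form. If not, write a quadratic factor of $T_1$ as $\ell_1\ell_2+\ell_3$, with $\ell_1,\ell_2$ independent linear forms and $\deg\ell_3\le1$. On one of the hyperplanes $\ell_1=0$ and $\ell_1=1$ it restricts to a polynomial of degree exactly 1. So it vanishes on an affine subspace of codimension 2. There $f=T_2$ is irreducible, and hence is proportional to a single factor of $T_2$. The quadratic part of that factor is a product of linear forms, contradicting $(*)$.

By unique factorization of the leading forms, after scaling we can write $T_1=PP'$ and $T_2=QQ'$, where $P,Q$ are quadratic factors with the same irreducible leading form. Put $\ell=P-Q$. Then

$$f=Q(P'+Q')+\ell P'.$$

If $\ell$ is zero or has degree 1, then modulo $\ell$ the polynomial $Q$ is still quadratic and divides $f$. Hence $f=\alpha Q+\ell\ell'$.

If $\ell$ is a nonzero constant, then $\mathsf{var}(P)=\mathsf{var}(Q)$, and both $P'$ and $Q'$ avoid these variables. Since $\deg f=2$, the coefficient of a quadratic monomial of $Q$ shows that $P'+Q'$ is constant. Then $\deg P'\le2$, so $P'$ is proportional to one factor, and we take $H=f$. ∎

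### 3.2 Proof of Theorem 2

Let $M$ be a nonzero 0/1 matrix. Define the *gain* of a rectangle as its number of ones minus its number of zeros. Then $R(M)$ is the number of ones of $M$ minus the maximum gain.

Passing to $M\oplus I_4$ does not change the maximum gain. A rectangle lying in a single new column has gain at most 1. From any other rectangle we can delete the new rows, and then the new columns, without loss. So we may assume $\mathrm{rank}(M)\ge4$.

Let $f=\bar x^TM\bar y$ have $\nu$ variables, all designated as $z$-variables. Put $N=\nu^2$ and $R=R(M)\le N$. We claim that the minimum size $S$ for $f^{(N)}$ satisfies

$$RN^2\le S\le RN^2+\nu N.$$

This gives $R=\lfloor S/N^2\rfloor$, and the theorem follows from Lemma 2.

For the upper bound, use one gate with two linear factors for the best rank-one approximation, and one gate with a single factor for the error.

For the lower bound, suppose $S<RN^2$ and apply the random restriction. Let $Z_2$ and $Z_3$ count the surviving monomials in the factors that have degree 2 and degree at least 3, respectively. The expectation of $Z_2+NZ_3$ is at most $S/N^2<R\le N$. So some restriction has $Z_3=0$ and $Z_2<R$. By Lemma 6 there are linear forms $a(\bar x),b(\bar x),a'(\bar y),b'(\bar y)$ such that

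$$H^{[2]}=f-(a+a')(b+b')$$

is multilinear and has fewer than $R$ monomials. Multilinearity forces $a,b$ to have disjoint variables, and likewise $a',b'$. Therefore

$$\|H^{[2]}\|=\|f-ab'-ba'\|+\|a\|\,\|b\|+\|a'\|\,\|b'\|.$$

If $\|a\|\ge\|a'\|$, the right side is at least $\|f-ab'\|$ by the triangle inequality. Otherwise it is at least $\|f-ba'\|$. Both are at least $R$, a contradiction. ∎

### 3.3 Proof of Theorem 3

Let $u_1,v_1,\dots,u_8,v_8$ be sums of $r$ variables each, on disjoint sets. Put $p_{ij}=u_iv_j-u_jv_i$. For $i<j$ these polynomials are irreducible, are pairwise non-proportional, and have $2r^2$ monomials. Let

$$a=p_{12}p_{34},\qquad b=p_{14}p_{23},\qquad c=p_{13}p_{24},$$

and define $a',b',c'$ in the same way on the indices $5,\dots,8$. The Plücker relation says that $c=a+b$ and $c'=a'+b'$. Hence

$$ab'-ba'=ac'-ca'=cb'-bc'.$$

These are the three circuits. Each has eight distinct $p_{ij}$ as its factors, and so is simple. ∎

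## 4 Hardness for Multilinear $\Sigma\Pi\Sigma\Pi(k)$ Circuits

Both parts of Theorem 1 follow from the next statement.

**Proposition 1.** *Fix positive integers $k,K,t,b,h,m,d,q$ with $h\ge2$, $m\le d$ and $q\ge4$. Put $\eta=(2/3)^{bh}$ and $D=h2^b(b+1)^{h-1}$. Suppose that*

1. *$|\mathbb F|>d$ or $m=d$;*
2. *$q^{h-1}(2D)^m(d+1)\le k$;*
3. *$K(t/d+\eta)^m<1$;*
4. *$2Kmdh4^b\le2^{q/2}$.*

*Then $\mathrm{Gap}_{\mathbb F}(k,K,t)$ is NP-hard.*

We fix such parameters, and a graph $G$ with vertex set $V$.

### 4.1 The polynomial associated with a graph

**Sites.** A *site* is an element of $V^{h-1}$. For two tuples $u,v$ of length $h-1$, let $\delta(u,v)$ be the first coordinate in which they differ, and put $\delta(u,u)=h$. Sites $u,v$ form a *link of type* $\tau=\delta(u,v)$ if either $u=v$, or $u_\tau$ and $v_\tau$ are adjacent in $G$.

**The matrix.** Let $\Omega$ be the set of subsets of $[b]$. For $\alpha,\beta\in\Omega$ and $x,y\in\Omega^h$, define elements of $\mathbb F$ by

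$$\mu(\alpha,\beta)=1-|\alpha\cap\beta|,\qquad M(x,y)=\prod_{\tau=1}^h\mu(x_\tau,y_\tau).$$

**Labels.** There are $d+1$ blocks of labels, and every label carries a site.

- Block $0$ consists of the labels $(u,\bar x)$, where $u$ is a site and $\bar x=(x_1,\dots,x_m)\in(\Omega^h)^m$.
- Block $j\in[d]$ consists of *idle* labels $(j,v)$ and *active* labels $(j,v,i,y)$, where $v$ is a site, $i\in[m]$ and $y\in\Omega^h$.

Any two distinct labels in the same block *conflict*. In addition, $(u,\bar x)$ conflicts with $(j,v,i,y)$ if $u,v$ form a link of some type $\tau$ and $|x_{i\tau}\cap y_\tau|=1$. There are no other conflicts.

**The template.** Take a variable $Z_a$ for each label $a$, and write $[\bar\lambda]$ for the coefficient of $\lambda_1\cdots\lambda_m$. Define

$$\Phi=\sum_{u,\bar x}Z_{u,\bar x}\cdot[\bar\lambda]\prod_{j=1}^d\Big(\sum_vZ_{j,v}+\sum_{i=1}^m\lambda_i\sum_{v,y}M(x_i,y)\,Z_{j,v,i,y}\Big).\tag{2}$$

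Every monomial of $\Phi$ has one label from each block. No two of its labels conflict, since a conflict between blocks makes the corresponding $M(x_i,y)$ zero.

**Copies.** Let $L=L(K,d)$ be the constant given by Lemma 8 below. For every label $a$ and $r\in[L]$, introduce a $z$-variable $z_{a,r}$. For every unordered pair $\{(a,r),(a',r')\}$ in which $a$ and $a'$ conflict, introduce one further variable. The $r$-th *copy* of $a$ is the monomial $U_{a,r}$ obtained by multiplying $z_{a,r}$ with the variables of all pairs containing $(a,r)$.

Thus two different copies share a variable exactly when their labels conflict. In particular, different copies of one label share no variable.

Let $f_G$ be obtained from $\Phi$ by substituting $\sum_rU_{a,r}$ for each $Z_a$. It is multilinear. Its number of variables, which we denote by $\nu$, is polynomial in $|V|$.

### 4.2 A small circuit when the graph is colorable

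**Lemma 7.** *If $\chi(G)\le q$, then for every $N$ the polynomial $f_G^{(N)}$ has a multilinear $\Sigma\Pi\Sigma\Pi(k)$ circuit of size at most $k\nu N$.*

*Proof.* Call a product of $d+1$ linear forms in the $Z_a$, one for each block, *good* if labels occurring in different forms never conflict. After the substitutions, a good product becomes a multilinear gate of size at most $\nu N$. So it suffices to write $\Phi$ as a sum of at most $k$ good products.

Let $\varphi:V\to[q]$ be a proper coloring, applied to sites coordinatewise. For every link $u,v$ we have

$$\delta(\varphi(u),\varphi(v))=\delta(u,v).\tag{3}$$

The matrix $\mu$ has rank at most $b+1$. So for each $\tau$ we can write

$$\prod_{\sigma\ne\tau}\mu(x_\sigma,y_\sigma)=\sum_p a_{\tau p}(x)\,a'_{\tau p}(y)$$

with $(b+1)^{h-1}$ terms. For $\kappa\in[q]^{h-1}$ and each of the $D$ triples $e=(\tau,\alpha,p)$ with $\alpha\in\Omega$, define

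$$A_e(x)=\mathbf 1[x_\tau=\alpha]\,a_{\tau p}(x),\qquad B^\kappa_e(v,y)=\mathbf 1[\delta(\kappa,\varphi(v))=\tau]\,\mu(\alpha,y_\tau)\,a'_{\tau p}(y).$$

Then $M(x,y)=\sum_eA_e(x)B_e^\kappa(v,y)$ for every $\kappa$ and $v$.

Let $I_j=\sum_vZ_{j,v}$. For each $i$, the expression $[\bar\lambda]\prod_j(I_j+\sum_i\lambda_iY_{ij})$ is linear in the vector $(Y_{i1},\dots,Y_{id})$. Group the terms of (2) by $\kappa=\varphi(u)$ and expand each $M(x_i,y)$ as above. This writes $\Phi$ as a sum, over the $q^{h-1}D^m$ choices of $(\kappa,e_1,\dots,e_m)$, of terms $X\cdot[\bar\lambda]H$, where

$$X=\sum_{u:\varphi(u)=\kappa}\ \sum_{\bar x}\Big(\prod_iA_{e_i}(x_i)\Big)Z_{u,\bar x},$$

$$H(\lambda)=\prod_{j=1}^d\Big(I_j+\sum_i\lambda_iY_{ij}\Big),\qquad Y_{ij}=\sum_{v,y}B_{e_i}^\kappa(v,y)\,Z_{j,v,i,y}.$$

No label of $X$ conflicts with a label of $Y_{ij}$. Indeed, suppose $(u,\bar x)$ occurs in $X$, $(j,v,i,y)$ occurs in $Y_{ij}$, and $u,v$ form a link. Write $e_i=(\tau,\alpha,p)$. By (3) the link has type $\tau$. Also $x_{i\tau}=\alpha$ and $\mu(\alpha,y_\tau)\ne0$, so $|x_{i\tau}\cap y_\tau|\ne1$.

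It remains to extract the coefficient. We use inclusion-exclusion as in Ryser's formula, followed by Ben-Or's interpolation trick (see [NW97]). Let $H^{[m]}$ be the part of $H$ of degree $m$ in $\lambda$. Then

$$[\bar\lambda]H=\sum_{S\subseteq[m]}(-1)^{m-|S|}H^{[m]}(\mathbf 1_S).$$

Here $H^{[m]}(\mathbf 1_S)$ is the coefficient of $\xi^m$ in $H(\xi\mathbf 1_S)$. If $|\mathbb F|>d$, it is a linear combination of the values at $d+1$ points $\xi\in\mathbb F$. If $m=d$, it is the single product $\prod_j\sum_{i\in S}Y_{ij}$. In either case $X\cdot[\bar\lambda]H$ is a sum of at most $2^m(d+1)$ good products. Condition 2 bounds the total by $k$. ∎

### 4.3 Finding a gate that keeps monomials intact

Let $\pi$ be a partition of the variables. A polynomial *factors along* $\pi$ if it is a product of polynomials, one in the variables of each part. A monomial is *intact* in $\pi$ if all its variables lie in one part.

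The second half of the next proof bounds a rank of a product of diagonal tensors. Such ranks were considered by Naslund [Nas20] and bounded by Karam [Kar23]. We prove the form that we need.

**Lemma 8.** *For all $K,d$ there is an $L$ with the following property. Let $U_{j,r}$, for $0\le j\le d$ and $r\in[L]$, be multilinear monomials of any degrees on pairwise disjoint sets of variables. Let $z_{j,r}$ be a variable of $U_{j,r}$. Suppose*

$$\prod_{j=0}^d\sum_{r=1}^LU_{j,r}=T_1+\dots+T_K,$$

*where $T_g$ factors along a partition $\pi_g$. Then there are $g$ and $r_0,\dots,r_d$ such that every $U_{j,r_j}$ is intact in $\pi_g$, and some monomial of $T_g$ is divisible by $z_{0,r_0}\cdots z_{d,r_d}$.*

*Proof.* Put $B=2K(d+1)$ and $p=B^K$. For $j=d,\dots,0$ define $L_j=1+K\prod_{l>j}L_l^{\,p}$, and put $L=2p2^pL_0$.

*Making the monomials look alike.* Color the parts of all the $\pi_g$ independently and uniformly from $[B]$. The *pattern* of a variable is the vector $\theta\in[B]^K$ of its colors under $\pi_1,\dots,\pi_K$.

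Call $U_{j,r}$ *unlucky* if, for some $g$, it is not intact in $\pi_g$ but its variables all get the same color from $\pi_g$. This has probability at most $K/B$. So we can fix a coloring with at most $L/2$ unlucky monomials in total.

By pigeonhole, for each $j$ there is a set $I_j$ of $L_j$ indices $r$ such that:

- no $U_{j,r}$ with $r\in I_j$ is unlucky;
- the set of patterns occurring in $U_{j,r}$ is the same set $\Theta_j$ for all $r\in I_j$;
- the variables $z_{j,r}$, $r\in I_j$, all have the same pattern.

Say that $g$ *breaks* $j$ if two patterns of $\Theta_j$ differ in coordinate $g$. If $g$ does not break $j$, then every $U_{j,r}$ with $r\in I_j$ is intact in $\pi_g$.

*Passing to tensors.* For $\rho\in I_j^{\Theta_j}$, form the monomial $U_j[\rho]$ by taking, for each $\theta\in\Theta_j$, the variables of pattern $\theta$ in $U_{j,\rho(\theta)}$. It contains $z_{j,r}$ for some $r\in I_j$. It equals one of the original monomials exactly when $\rho$ is constant. Let $\Delta_j(\rho)$ be the indicator that $\rho$ is constant.

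Let $c_g(\rho_0,\dots,\rho_d)$ be the coefficient of $\prod_jU_j[\rho_j]$ in $T_g$. Then

$$\prod_{j=0}^d\Delta_j(\rho_j)=\sum_gc_g(\rho_0,\dots,\rho_d).\tag{4}$$

Grouping the factors of $T_g$ by color shows that $c_g$ has *product form*: it is a product of $B$ functions, of which the $\beta$-th depends only on the coordinates $\rho_j(\theta)$ with $\theta_g=\beta$. It suffices to find a $g$ that breaks no $j$ and has $c_g\ne0$.

*Eliminating the blocks.* We remove $\rho_0,\dots,\rho_d$ from (4) in this order. Before step $j$, the left side is $\prod_{l\ge j}\Delta_l$. The right side has one term for each $g$ that breaks none of $0,\dots,j-1$. That term is the image of $c_g$ under a linear map, and has product form.

Consider the remaining terms whose $g$ breaks $j$. Fix $\rho_{j+1},\dots,\rho_d$ in these terms in all possible ways. This gives at most $K\prod_{l>j}L_l^{\,p}<L_j$ functions of $\rho_j$, and all of them are split. By Lemma 4, $\Delta_j$ is not in their span. (If there are no such terms, this holds because $\Delta_j\neq0$.)

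Choose a linear functional on functions of $\rho_j$ that vanishes on this span and sends $\Delta_j$ to 1, and apply it to both sides. The terms that break $j$ vanish. In every other term, all coordinates of $\rho_j$ belong to just one of the $B$ functions, so product form is preserved.

After step $d$ the left side is 1. Hence some $g$ that breaks no $j$ has $c_g\ne0$. ∎

### 4.4 Obtaining a coloring from a circuit

**Lemma 9.** *If the sites are colored with fewer than $\chi(G)$ colors, then some color class contains links of all types $1,\dots,h$.*

*Proof.* We use induction on $h$. For $h=1$ there is one site, and it is linked to itself. Let $h>1$. For each $w\in V$, induction gives a color $\psi(w)$ that contains links of types $2,\dots,h$ among the sites with first coordinate $w$. Some adjacent $w,w'$ have $\psi(w)=\psi(w')$. Two sites of this color with first coordinates $w$ and $w'$ form a link of type 1. ∎

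**Lemma 10.** *Suppose $f_G=T_1+\dots+T_K$ is a multilinear circuit in which every factor has degree at most $t$ in the $z$-variables. Then $\chi(G)\le2Kmdh4^b$.*

*Proof.* Let $\pi_g$ consist of the variable sets of the nonconstant factors of $T_g$, together with singletons for the unused variables. Every copy has at least two variables, so a copy is intact in $\pi_g$ exactly when its variables all belong to one factor of $T_g$. Let $R_j(g)$ be the set of labels in block $j$ that have a copy intact in $\pi_g$.

Call a site $u$ *exceptional* if some $R_j(g)$ consists of a single label and that label has site $u$. There are at most $K(d+1)$ exceptional sites.

A *test* at a site $u$ consists of an injection $\iota:[m]\to[d]$ and elements $x_i,y_i\in\Omega^h$, $i\in[m]$, such that $x_{i\tau}\cap y_{i\tau}=\emptyset$ for all $i,\tau$. It selects one label from each block:

$$a_0=(u,\bar x),\qquad a_{\iota(i)}=(\iota(i),u,i,y_i),\qquad a_j=(j,u)\ \text{ for all other } j.$$

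Gate $g$ *covers* the test if there are copies $U_{a_j,r_j}$, all intact in $\pi_g$, such that $\prod_jz_{a_j,r_j}$ divides a monomial of $T_g$.

**Claim 1.** *Every test is covered by some gate.*

The coefficient of $\prod_jZ_{a_j}$ in $\Phi$ is $\prod_iM(x_i,y_i)=1$. So these labels do not conflict, and all their copies have disjoint variables. Set every variable outside these copies to zero. The copies of all other labels vanish, because their $z$-variables do. Thus $f_G$ becomes $\prod_j\sum_rU_{a_j,r}$. Each restricted gate factors along the restriction of $\pi_g$, and its monomials are monomials of $T_g$. Now apply Lemma 8. □

**Claim 2.** *Suppose $g$ covers a test at a non-exceptional site. Then there is a set $J(g)\subseteq[d]$, depending only on $g$, such that $|J(g)|<t$ and, for $j\in[d]\setminus J(g)$, no label of $R_0(g)$ conflicts with a label of $R_j(g)$.*

Each $R_j(g)$ contains a label with a non-exceptional site, and so has at least two labels. Copies of distinct labels in a block share a variable. Hence all intact copies from block $j$ belong to one factor $P_j$ of $T_g$. (Two copies of the same label are connected through a copy of a second label.)

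Put $J(g)=\{j\in[d]:P_j=P_0\}$. Copies of conflicting labels share a variable, so a conflict between $R_0(g)$ and $R_j(g)$ forces $j\in J(g)$. Finally, the covered test gives a monomial of $P_0$ containing $z_{a_j,r_j}$ for every $j\in J(g)\cup\{0\}$. Thus $|J(g)|+1\le t$. □

A *witness* for a site $u$ is a tuple $(g,i,j,\tau,\alpha,\beta)$, with $g$ as in Claim 2, $j\in[d]\setminus J(g)$ and $|\alpha\cap\beta|=1$, such that:

- $R_0(g)$ contains a label $(u,\bar x)$ with $x_{i\tau}=\alpha$;
- $R_j(g)$ contains a label $(j,u,i,y)$ with $y_\tau=\beta$.

**Claim 3.** *Every non-exceptional site $u$ has a witness.*

By Claim 1, some gate $g$ covers a uniformly random test at $u$ with probability at least $1/K$. Define

$$\mathcal A_{i\tau}=\{x_{i\tau}:(u,\bar x)\in R_0(g)\},\qquad \mathcal B_{ji\tau}=\{y_\tau:(j,u,i,y)\in R_j(g)\}.$$

Suppose $u$ has no witness. Then Lemma 3 applies to $\mathcal A_{i\tau}\times\mathcal B_{ji\tau}$ whenever $j\notin J(g)$.

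Condition on $\iota$. The pairs $(x_{i\tau},y_{i\tau})$ are independent, uniformly random disjoint pairs. In a test covered by $g$, each lies in $\mathcal A_{i\tau}\times\mathcal B_{\iota(i)i\tau}$. So the conditional probability of being covered is at most $\eta^{|\{i:\iota(i)\notin J(g)\}|}$.

For $S\subseteq[m]$ we have $\Pr[\iota(S)\subseteq J(g)]\le(t/d)^{|S|}$. Therefore

$$\frac1K\le\sum_{S\subseteq[m]}(t/d)^{|S|}\eta^{m-|S|}=(t/d+\eta)^m,$$

contradicting condition 3. □

Color each non-exceptional site by one of its witnesses, and give each exceptional site a color of its own. The number of colors is at most $Kmdh4^b+K(d+1)\le2Kmdh4^b$.

Suppose $\chi(G)$ is larger than this. By Lemma 9, some color class contains links of every type. Since $h\ge2$, a link of type 1 has two distinct sites. So the color of this class is a witness $(g,i,j,\tau,\alpha,\beta)$. Take a link $u,v$ of type $\tau$ in the class. Then $R_0(g)$ contains a label $(u,\bar x)$ with $x_{i\tau}=\alpha$, and $R_j(g)$ contains a label $(j,v,i,y)$ with $y_\tau=\beta$. These two labels conflict although $j\notin J(g)$, contradicting Claim 2. ∎

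### 4.5 Proof of Theorem 1

*Proof of Proposition 1.* Given $G$, put $N=(k\nu)^t+1$ and $s=k\nu N$, and output $(f_G^{(N)},s)$. The polynomial has at most $\nu N\le s$ variables and at most $(\nu N)^{d+1}$ monomials, and its coefficients are bounded integers. So it can be listed in polynomial time.

If $\chi(G)\le q$, this is a Yes instance by Lemma 7.

Suppose $f_G^{(N)}$ has a multilinear $\Sigma\Pi\Sigma\Pi(K)$ circuit of size at most $s^t$. Since $s^t<N^{t+1}$, Lemmas 5 and 10 and condition 4 give $\chi(G)\le2^{q/2}$. Hence graphs with $\chi(G)>2^{q/2}$ give No instances, and Lemma 1 completes the proof. ∎

*Proof of Theorem 1.* In both parts, let $K=k^c$ and let $q\ge4$ be the least integer satisfying condition 4. We use the bound $\eta\le2^{-bh/2}$. Implicit constants depend only on $c$ and $\varepsilon$.

(a) Choose

$$m=\lfloor3c/\varepsilon\rfloor+1,\quad h=4m,\quad b=\Big\lfloor\frac{\varepsilon\log k}{6m}\Big\rfloor,\quad d=\lfloor k^{1-\varepsilon/3}\rfloor,\quad t=\lceil k^{1-\varepsilon}\rceil.$$

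For large $k$ we have $b\ge1$ and $m\le d<k\le|\mathbb F|$, which gives condition 1.

We have $q=O(\log k)$ and $2^{bm}\le k^{\varepsilon/6}$. So the left side of condition 2 is at most $k^{1-\varepsilon/6}(\log k)^{O(1)}\le k$.

Both $t/d$ and $\eta\le2^{-2bm}$ are $O(k^{-\varepsilon/3})$. So the left side of condition 3 is $O(k^{c-m\varepsilon/3})=o(1)$.

(b) Let $h=4c$. Then $\eta\le2^{-2bc}$ and $D^c=2^{bc}\,\mathrm{poly}(b)$, so we can fix $b=b(c)$ with $2\eta(8D)^c<1$. Choose

$$m=d=\Big\lfloor\frac{\log k}{\log(4D)}\Big\rfloor,\qquad t=\lfloor\eta d\rfloor.$$

Condition 1 holds since $m=d$. For large $k$ we have $(4D)^d\le k\le(8D)^d$ and $q=O(d)$. So the left side of condition 2 is $d^{O(1)}(2D)^d\le k$. The left side of condition 3 is at most $(2\eta(8D)^c)^d<1$. Finally, $t\ge\gamma\log k$ for some $\gamma=\gamma(c)>0$. ∎

*Proof of Corollary 1.* Given an instance $(f,s)$ from the reduction, simulate the blackbox and run the algorithm for its promised time. Accept if the output is a multilinear $\Sigma\Pi\Sigma\Pi(k^c)$ circuit of size at most $s^t$ that passes a randomized identity test against $f$ [Sch80]. No instances are rejected with high probability. Yes instances are accepted with high probability, provided the guaranteed output size is at most $s^t$.

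For (a), apply Theorem 1(a) with $\varepsilon/2$. Since $n\le s$, we have $(ns)^{k^{1-\varepsilon}}\le s^{k^{1-\varepsilon/2}}$ for large $k$.

For (b), the running time bounds the output size by $F(k)s^{a}$, with $a$ independent of $k$. Apply Theorem 1(b) with a large constant $k$ such that $\gamma\log k\ge a+1$. ∎

**Remark 1.** Theorem 1 is unchanged if size counts gates or wires. Lemma 5 needs only a bound on the number of distinct bottom monomials. The circuit of Lemma 7 has $O(k\nu^2N)$ wires, so it suffices to enlarge $s$ and $N$ accordingly.

**Remark 2.** The nondegeneracy conditions of [GKL12] do not help when $k$ is large. Add the gate $\prod_{i=1}^{s}(1+w_i)$, in new variables, to a hard instance. In the Yes case the resulting circuit is simple, with top fan-in at most $k+1$, size at most $3s$, min-degree at least 3 and $\|C\|\ge2^s$. In the No case the lower bound persists, since setting every $w_i=-1$ recovers the original polynomial.

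## 5 Discussion and Open Problems

Theorem 1 leaves room for an algorithm that runs in polynomial time for each fixed $k$. It shows that over large fields, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the output size of such an algorithm has exponent at least $k^{1-o(1)}$, as long as the output has top fan-in polynomial in $k$. Several questions remain.

- **Small top fan-in:** Our constants are large, and Theorem 2 concerns exact minimization only. What is the least $k$ for which output size $s^{1+\varepsilon}$ is NP-hard to achieve, for some $\varepsilon>0$? Is there a constant factor approximation for $k=2$?
- **Small fields:** The field size is used only for the interpolation in Lemma 7. Can the exponent $\Omega(\log k)$ over $\mathbb F_2$ be raised to $k^{\Omega(1)}$?
- **A matching algorithm:** Can output size $(ns)^{O(k)}$ be achieved in polynomial time for each fixed $k$? Does the exponent become independent of $k$ if the output may have top fan-in exponential in $k$?
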